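# How k-Means Breaks Ties

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a finitely supported distribution has several optimal k-means clusterings, each is returned on large samples with some limiting probability. Ben-David, Pál and Simon proved that none of these probabilities equals one. We ask which probability vectors occur. Every vector occurs whose entries are all positive or all at most 1/2. This holds in the plane, and also for k = 2. Thus a tie can be broken by an arbitrarily biased coin, and any number of optimal clusterings can disappear in the limit. The two effects interfere with each other. If exactly two clusterings are seen in the limit, with unequal probabilities, then no third optimal clustering exists. Our condition characterizes the possible vectors when there are at most three optimal clusterings, and for any number of optimal clusterings that have the same list of cluster weights.

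## 1 Introduction

A common way to assess a clustering is to recompute it on fresh samples and record which answers come back, and how often. When the objective function has several minimizers, it is tempting to read this record as a list of them. We study to what extent that reading is justified for k-means.

Ben-David, von Luxburg and Pál [1] showed that ties caused by a symmetry of the data make risk minimization unstable. Ben-David, Pál and Simon [2] removed the symmetry assumption for k-means on finite supports. Their last lemma introduces the limiting probabilities $\pi_1,\dots,\pi_h$ of the $h\ge2$ optimal clusterings and shows that each is smaller than one. What else is true of this vector? They also prove that each optimal clustering beats any single rival with positive probability, so one might expect all the $\pi_i$ to be positive.

Four points on the line show otherwise. Let $k=2$. Put weight $\sqrt2/4$ on each of $\pm(\sqrt2-1)$, and weight $(2-\sqrt2)/4$ on each of $\pm(\sqrt2+1)$. The three threshold partitions have centers
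$$\{-\sqrt2-1,\ \sqrt2-1\},\qquad\{-1,\ 1\},\qquad\{1-\sqrt2,\ \sqrt2+1\}.$$
With $b=6-4\sqrt2$, the squared distances of the four points to their centers are, respectively,
$$(0,2b,0,4),\qquad(2,b,b,2),\qquad(4,0,2b,0).$$
The outer two vectors are mirror images and the middle one is their average, so all three partitions are optimal. To first order, the middle partition is always the runner-up on a sample. By Lemma 8 below, the limiting probabilities are $(\frac12,0,\frac12)$. The only symmetric optimal clustering is the one that disappears.

Our results show that there is much more freedom, and also an unexpected restriction. The vectors $(0.6,\,0.4)$, $(0.6,\,0.399,\,0.001)$ and $(0.5,\,0.5,\,0,\dots,0)$ all occur. The vector $(0.6,\,0.4,\,0)$ does not, for any dimension or any $k$. A biased coin certifies that all the optimal clusterings have been seen. A fair coin gives no bound on their number.

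Other work on stability has concentrated on different quantities; see the survey [10]. Shamir and Tishby [8] find the rescaled instability at a unique optimum. Rakhlin and Caponnetto [7] study the replacement of part of a sample. Eltzner [4] and Cárcamo, Cuevas and Rodríguez [3] test for uniqueness of the optimum. The limit theorem from which we start is of a familiar kind. Tied minimizers are compared through a Gaussian vector, as in [5], and when their losses coincide, through a Gaussian quadratic form, as in Vuong's test [9]. Our contribution concerns which outcomes of these comparisons the geometry of k-means permits. We know of no earlier general restriction on them beyond that of [2].

Section 2 fixes notation and Section 3 states the results. Section 4 outlines the proofs, and Section 5 gives them in full. Section 6 describes the case that remains open.

## 2 Definitions

Let $P$ be a distribution on $\mathbb R^d$ with finite support $F$ and weights $\mu_x>0$, where $|F|>k\ge2$. A nonempty set $K\subseteq F$ has weight $\mu(K)$ and center of mass $c_K$. A *partition* divides $F$ into $k$ nonempty clusters, and $\mathcal C(x)$ is the cluster of $\mathcal C$ containing $x$. The risk of $\mathcal C$ under weights $w$ is
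$$R(w,\mathcal C)=\sum_{K\in\mathcal C}\ \min_{c\in\mathbb R^d}\sum_{x\in K}w_x\|x-c\|^2 .$$
A partition is *optimal* if it minimizes $R(\mu,\cdot)$. Given an i.i.d. sample $S$ of size $m$ with empirical weights $w$, the algorithm returns a minimizer $A(S)$ of $R(w,\cdot)$. Empirical ties may be broken in any way.

**Definition 1 (Selection Law).** *For an optimal partition $\mathcal C$, let*
$$\pi(\mathcal C)=\lim_{m\to\infty}\Pr[A(S)=\mathcal C].$$
*The vector of these numbers, with one entry for every optimal partition, is the* selection law *of $P$. An optimal partition is* visible *if $\pi(\mathcal C)>0$, and* hidden *otherwise.*

Lemma 8 shows that the limits exist and sum to one. Let $d_P(\mathcal C,\mathcal D)$ be the probability that two independent points share a cluster in exactly one of $\mathcal C$ and $\mathcal D$. The *instability* of [2] is then $\sum_{\mathcal C,\mathcal D}\pi(\mathcal C)\pi(\mathcal D)\,d_P(\mathcal C,\mathcal D)$.

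**Definition 2 (Loss, Gain and Profile).** *The* loss vector *and the* gain *of a partition are*
$$\ell_{\mathcal C}(x)=\|x-c_{\mathcal C(x)}\|^2,\qquad G_{\mathcal C}(z)=\sum_{K\in\mathcal C}\frac1{\mu(K)}\Big\|\sum_{x\in K}z_x(x-c_K)\Big\|^2\quad(z\in\mathbb R^F).$$
*Its* profile *is the nondecreasing list of its cluster weights. Distinct optimal partitions with the same loss vector are* twins.

The loss vector is the gradient of the risk at $\mu$, and the gain is $-\frac12$ times its Hessian form [2, Lemma 6].

In constructions we allow unnormalized weights. We also allow $F$ to be a list with repeated points, provided that more than $k$ of them are distinct. By Lemma 6, this changes neither the optimal partitions nor their selection law.

## 3 Selection Laws of k-Means

**Theorem 3.** *For a probability vector $p=(p_1,\dots,p_h)$ with $h\ge2$, the following are equivalent.*

1. *$\min_i p_i>0$ or $\max_i p_i\le\frac12$.*
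2. *For some $d$ and $k$, $p$ is the selection law of a distribution whose optimal partitions all have the same profile.*
3. *Statement 2 holds with $d=2$.*
4. *Statement 2 holds with $k=2$.*

The restrictions come from the next theorem, which makes no assumption on profiles.

**Theorem 4.** *Suppose that some optimal partition has selection probability greater than $\frac12$.*

- (a) *Every optimal partition whose profile is lexicographically least among the optimal partitions is visible.*
- (b) *If at most two optimal partitions are visible, then none is hidden.*
- (c) *If $d=1$, then the optimal partition is unique.*

The case of one visible partition in (b) is the instability theorem of [2]. Part (b) also shows that, for $h=2$ and $h=3$, statement 1 of Theorem 3 characterizes all selection laws, whatever the profiles. Part (c) shows that the plane in Theorem 3 cannot be replaced by the line.

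The constructions also show that the theorem of [2] has neither a uniform quantitative version nor a version for individual clusters.

**Proposition 5.**

- (a) *Every number in $(0,\frac14]$ is the instability of 2-means on a distribution with exactly two optimal partitions, which lie at distance $\frac12$.*
- (b) *For $k=3$ and a distribution on seven points in the plane, some cluster is returned with probability tending to one, although an optimal partition splits it.*

## 4 Proof Outline

**Step 1:** In the limit, the sample is replaced by a Gaussian vector $Z$. The algorithm first minimizes $\langle\ell_{\mathcal C},Z\rangle$ and then decides among twins by maximizing $G_{\mathcal C}(Z)$. The first comparison is symmetric, so a probability above $\frac12$ forces all optimal partitions to be twins (Lemmas 6–8).

**Step 2:** We show that twins are hard to hide. For a twin of least profile we build a perturbation on which it wins, one cluster at a time (Lemma 9). We also show that the gains of two twins cannot jointly dominate the gain of a third (Lemma 10). This proves Theorem 4.

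**Step 3:** To realize a vector $p$, we divide its positive entries into at most three groups. The linear comparison will choose the group, and the gains will choose within it. A fixed point argument reduces the second task to making any one member of a group lose with high probability (Lemmas 11 and 12).

**Step 4:** We carry out this plan twice. In the plane, the twins are perfect matchings of a disc packing in which each disc has weight inverse to its radius (Lemmas 13–15). For $k=2$, they are the coordinate cuts of a projective image of a cube (Lemma 16).

## 5 The Technical Lemmas

The first lemma is [2, Lemma 8]. We include the argument to cover repeated points.

**Lemma 6 (Strictly Nearest Centers).** *In an optimal partition $\mathcal C$, each point is strictly closer to its own center than to any other. Hence copies of a point are never separated, and every $K\in\mathcal C$ satisfies*
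$$K=\{x\in F:\ \|x-c_K\|^2=\ell_{\mathcal C}(x)\}.\tag{1}$$

*Proof.* The centers are distinct. Otherwise we could merge two clusters at no cost, and then lower the risk by splitting a cluster that contains distinct points.

Suppose that $x\in K$ is at least as close to another center $c_L$ as to $c_K$. Then $x\ne c_K$, so $K\neq\{x\}$. Moving $x$ to $L$ does not raise the cost at the old centers, and recentering $K\setminus\{x\}$ strictly lowers it. □

**Lemma 7 (Rigidity of Twins).** *Let $\mathcal C,\mathcal D$ be twins, and let $K\in\mathcal C$.*

- (a) *If $L\in\mathcal D$ and some nonempty $U\subseteq K\cap L$ has $c_U\in\{c_K,c_L\}$, then $K=L$.*
- (b) *If $K\notin\mathcal D$ and $z=\mu 1_K$, then $G_{\mathcal C}(z)=0<G_{\mathcal D}(z)$.*

*Proof.* For every $c$,
$$\sum_{x\in U}\mu_x\|x-c\|^2=\sum_{x\in U}\mu_x\|x-c_U\|^2+\mu(U)\|c_U-c\|^2.$$
The left side is the same for $c=c_K$ and $c=c_L$. So $c_K=c_U=c_L$, and (1) gives $K=L$.

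In (b), $G_{\mathcal C}(z)=0$ by the definition of $c_K$. Each $L\in\mathcal D$ that meets $K$ contributes $\mu(K\cap L)^2\|c_{K\cap L}-c_L\|^2/\mu(L)$ to $G_{\mathcal D}(z)$, and this is positive by (a). □

From now on, $Z$ has independent coordinates $Z_x\sim N(0,\mu_x)$.

**Lemma 8 (The Limit Law).** *Almost surely, exactly one optimal partition minimizes $\langle\ell_{\mathcal C},Z\rangle$ and, subject to this, maximizes $G_{\mathcal C}(Z)$. The law of this winner is the selection law. In particular, if $\pi(\mathcal C)>\frac12$ for some $\mathcal C$, then all optimal partitions have the same loss vector.*

*Proof.* Rescaling $\mu$ does not affect the law of the winner, so let $\mu(F)=1$. With probability tending to one, all empirical weights are positive and $A(S)$ is optimal. For positive $w$,
$$R(w,\mathcal C)=\langle\ell_{\mathcal C},w\rangle-\sum_{K\in\mathcal C}\frac1{w(K)}\Big\|\sum_{x\in K}(w_x-\mu_x)(x-c_K)\Big\|^2 .$$
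The vector $Z^{(m)}=\sqrt m(w-\mu)$ converges in law to $Z-(\sum_xZ_x)\mu$. For distinct optimal $\mathcal C,\mathcal D$ we obtain
$$\sqrt m\,\big(R(w,\mathcal C)-R(w,\mathcal D)\big)=\langle\ell_{\mathcal C}-\ell_{\mathcal D},Z^{(m)}\rangle+o_P(1).$$
If they are twins, we use instead
$$m\,\big(R(w,\mathcal C)-R(w,\mathcal D)\big)=G_{\mathcal D}(Z^{(m)})-G_{\mathcal C}(Z^{(m)})+o_P(1).$$
In each case the leading term is a nonzero polynomial, by Lemma 7(b) for twins. It is unchanged when a multiple of $\mu$ is added to its argument, and it is almost surely nonzero at $Z$. Hence the signs of all pairwise comparisons converge jointly to the signs of these polynomials at $Z$.

Finally, if $\ell_{\mathcal D}\ne\ell_{\mathcal C}$, then $\pi(\mathcal C)\le\Pr[\langle\ell_{\mathcal C}-\ell_{\mathcal D},Z\rangle\le0]=\frac12$. □

**Lemma 9 (Least Profile).** *Suppose that all optimal partitions have the same loss vector. Then every optimal partition $\mathcal E$ of lexicographically least profile is visible.*

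*Proof.* Fix $K\in\mathcal E$. For $U\subseteq K$, write $Y_U(z)=\sum_{x\in U}z_x(x-c_K)$. Call $U$ *detached* if $x-c_K\perp y-c_K$ for all $x\in U$ and $y\in K\setminus U$. As in the proof of [2, Lemma 9], a nonempty detached set has $c_U=c_K$. Indeed, $Y_U(\mu)$ and $Y_{K\setminus U}(\mu)$ are orthogonal and sum to zero.

If $U$ is not detached, then $\langle Y_U,Y_{K\setminus U}\rangle$ is a nonzero polynomial in $z$. Choose a vector supported on $K$ at which none of these polynomials vanishes, even after arbitrary sign changes of its coordinates. Among these sign changes, let $z^K$ maximize $\|Y_K\|$. Flipping the signs on $U$ changes $\|Y_K\|^2$ by $-4\langle Y_U,Y_{K\setminus U}\rangle$. So this inner product is positive at $z^K$ for every $U$ that is not detached.

Let $\mathcal D$ be optimal with $K\notin\mathcal D$. By Lemma 7(a), no nonempty set $K\cap L$ with $L\in\mathcal D$ is detached. Therefore, at $z^K$,
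$$\|Y_K\|^2-\sum_{L\in\mathcal D}\|Y_{K\cap L}\|^2=\sum_{L\in\mathcal D}\langle Y_{K\cap L},Y_{K\setminus L}\rangle>0.\tag{2}$$
Moreover, for $x,y\in K\cap L$ and the common loss vector $\ell$,
$$\langle x-c_K,y-c_K\rangle=\tfrac12\big(\ell(x)+\ell(y)-\|x-y\|^2\big)=\langle x-c_L,y-c_L\rangle .$$
Consequently
$$G_{\mathcal D}(z^K)=\sum_{L\in\mathcal D}\frac{\|Y_{K\cap L}(z^K)\|^2}{\mu(L)}.\tag{3}$$

Order the clusters $K_1,\dots,K_k$ of $\mathcal E$ by nondecreasing weight, and put $z(t)=\sum_jt^jz^{K_j}$. Given an optimal $\mathcal D\ne\mathcal E$, let $j$ be the first index with $K_j\notin\mathcal D$. Every cluster of $\mathcal D$ other than $K_1,\dots,K_{j-1}$ has weight at least $\mu(K_j)$, since otherwise $\mathcal D$ would have a smaller profile. Thus (2) and (3) give $G_{\mathcal E}(z^{K_j})>G_{\mathcal D}(z^{K_j})$. The contributions of $K_1,\dots,K_{j-1}$ to the two gains cancel, so
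$$G_{\mathcal E}(z(t))-G_{\mathcal D}(z(t))=t^{2j}\big(G_{\mathcal E}(z^{K_j})-G_{\mathcal D}(z^{K_j})+O(t)\big).$$
For small $t>0$ this is positive for all optimal $\mathcal D\neq\mathcal E$ at once. So $\mathcal E$ wins on a nonempty open set, and Lemma 8 applies. □

**Lemma 10 (Two Twins Cannot Hide a Third).** *Suppose that all optimal partitions have the same loss vector $\ell$, and that at most two are visible. Then none is hidden.*

*Proof.* Let $\mathcal C,\mathcal D$ be the visible partitions, possibly equal, and suppose that $\mathcal E$ is hidden. By Lemma 8, $G_{\mathcal E}\le\max(G_{\mathcal C},G_{\mathcal D})$ almost everywhere, and hence everywhere.

Yuan's lemma [11] states that if the maximum of two real quadratic forms is everywhere nonnegative, then some convex combination of them is positive semidefinite. So for some $t\in[0,1]$ the form
$$Q=tG_{\mathcal C}+(1-t)G_{\mathcal D}-G_{\mathcal E}$$
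is positive semidefinite. By symmetry assume $t>0$. The diagonal entry of $Q$ at $x$ is $\ell(x)b(x)$, where
$$b(x)=\frac t{\mu(\mathcal C(x))}+\frac{1-t}{\mu(\mathcal D(x))}-\frac1{\mu(\mathcal E(x))}.$$
If $\ell(x)>0$, then $b(x)\ge0$. If $\ell(x)=0$, then Lemma 7(a) with $U=\{x\}$ shows that the three clusters coincide, so $b(x)=0$.

Every partition satisfies $\sum_x\mu_x/\mu(\mathcal C(x))=k$, which is the identity behind [2, Lemma 7]. Therefore $\sum_x\mu_xb(x)=0$, and $b$ vanishes. A positive semidefinite form with zero diagonal is zero. But for $K\in\mathcal E\setminus\mathcal C$, Lemma 7(b) gives $Q(\mu1_K)>0$, a contradiction. □

*Proof of Theorem 4.* By Lemma 8, all optimal partitions have the same loss vector. Lemmas 9 and 10 give (a) and (b).

For (c), suppose that $\mathcal C,\mathcal D$ are twins on the line. Let $x$ be the leftmost point outside their common clusters. Its two centers lie weakly to its right, at the same distance, so they coincide. Then $\mathcal C(x)=\mathcal D(x)$ by (1), a contradiction. □

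For the constructions, fix a vector $p$ satisfying statement 1 of Theorem 3.

**Lemma 11 (Groups).** *The indices can be divided into possibly empty groups $I_1,I_2,I_3$ and $I_0=\{i:p_i=0\}$, and the nonempty groups can be given distinct points $\varphi_a\in\mathbb R^2$, with the following property. For a standard normal $\gamma\in\mathbb R^2$, group $a$ minimizes $\langle\varphi_a,\gamma\rangle$ with probability $q_a=\sum_{i\in I_a}p_i$. One of three configurations suffices:*

- (i) *Only $I_1$ is nonempty, and $\varphi_1=0$.*
- (ii) *$I_3$ is empty, $\varphi_1=(-1,0)$, $\varphi_2=(1,0)$ and $\varphi_0=0$.*
- (iii) *$\varphi_1=(-\alpha,0)$, $\varphi_2=(\beta,0)$, $\varphi_3=(0,1)$ and $\varphi_0=(0,\frac12)$, with $\alpha,\beta>0$.*

*Proof.* If $\min_ip_i>0$, use (i). Otherwise, start with one group for each positive entry, and merge the two lightest groups while at least four remain. All masses stay at most $\frac12$. If one of the final masses equals $\frac12$, merge the other groups and use (ii).

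In the remaining case there are three masses in $(0,\frac12)$. Take a triangle with exterior angles $q_a\cdot360^\circ$, numbered so that its largest interior angle is at $\varphi_3$. A similarity puts it in position (iii), with $\varphi_0$ inside. The directions in which a vertex is minimal fill an angle equal to its exterior angle. □

**Lemma 12 (Balancing).** *Let $\Sigma$ be the simplex of probability vectors on a nonempty group $I_a$. Let $\psi:\Sigma\to\mathbb R^{I_a}$ be continuous with $\sum_i\psi_i=q_a$. If $\psi_i(\lambda)\le p_i$ whenever $\lambda_i=0$, then some $\lambda$ satisfies $\psi_i(\lambda)=p_i$ for all $i\in I_a$.*

*Proof.* The sets $\Sigma_i=\{\psi_i\ge p_i\}$ are closed. By the hypotheses, each $\lambda$ belongs to some $\Sigma_i$ with $\lambda_i>0$. The Knaster–Kuratowski–Mazurkiewicz lemma [6] states that such sets have a common point. There all the inequalities are equalities, since both sides sum to $q_a$. □

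Let $\Gamma$ be an induced subgraph of the grid $\mathbb Z^2$ that has $2k$ vertices and a perfect matching. An *$\varepsilon$-packing* of $\Gamma$ assigns to each vertex $v$ a point $x_v$ and a radius $r_v$ such that
$$\|x_v-2v\|\le\varepsilon,\qquad|r_v-1|\le\varepsilon,\qquad\|x_u-x_v\|=r_u+r_v\ \text{ for every edge }uv.$$
We give $x_v$ the weight $\mu_v=1/r_v$.

**Lemma 13 (Disc Packings).** *There is an absolute constant $\varepsilon>0$ such that the optimal partitions of any $\varepsilon$-packing are exactly the perfect matchings of $\Gamma$. They all have loss vector $(r_v^2)_v$. For each perfect matching $\mathcal M$,*
$$G_{\mathcal M}(Z)=\sum_{uv\in\mathcal M}r_ur_v\,\xi_{uv}^2,\qquad\xi_{uv}=\frac{r_uZ_u-r_vZ_v}{\sqrt{r_u+r_v}},$$
*and the $\xi_{uv}$ with $uv\in\mathcal M$ are independent standard normal variables.*

*Proof.* The center of mass of an edge is the point where its two discs touch. This gives the formulas for the loss and the gain.

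For optimality, we claim that the cost of every nonempty set $K$ satisfies
$$\frac1{\mu(K)}\sum_{\{u,v\}\subseteq K}\mu_u\mu_v\|x_u-x_v\|^2\ \ge\ \sum_{v\in K}\Big(r_v+\frac32\Big)-3,\tag{4}$$
with equality exactly when $K$ is an edge. For an edge, both sides equal $r_u+r_v$. For a singleton, the right side is negative.

For the other sets, first take $\varepsilon=0$. Squared distances are then 4 on edges and at least 8 otherwise. A nonadjacent pair has cost at least 4, against 2 on the right. A set of $n\ge3$ vertices spans at most $n^2/4$ edges, because the grid is bipartite. Its cost is therefore at least
$$\frac1n\Big(8\binom n2-n^2\Big)=3n-4\ \ge\ \frac{10}9\Big(\frac52n-3\Big).$$
Passing to an $\varepsilon$-packing changes each side of (4) by a factor $1+O(\varepsilon)$, uniformly over sets of size at least two. This proves the claim.

Summing (4) over a partition bounds its risk below by $\sum_vr_v$, with equality exactly for perfect matchings. □

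Call a vertex $b$ a *switch* if it has no neighbor above it, and if $b$ and its neighbors all have $x_v=2v$ and $r_v=1$. Its *state* in a perfect matching is the direction of its partner: left, down or right.

**Lemma 14 (Splitting Switches).** *Take a packing as in Lemma 13 and a set of switches, each with a real function $f_b$ of its state. For small $\delta>0$, each of these switches can be replaced by two points of weight $\frac12$ so that the optimal partitions are still the perfect matchings, with the two halves kept together, and*
$$\langle\ell_{\mathcal M},Z\rangle=2\delta\sum_bf_b(\mathcal M)\gamma_b+(\text{a term not depending on }\mathcal M).$$
*Here $\gamma_b$ is the difference of the coordinates of $Z$ at the two halves of $b$. The $\gamma_b$ are independent standard normal variables.*

*Proof.* In the three states, $x_b-c_{\mathcal M(b)}$ equals $(1,0)$, $(0,1)$ and $(-1,0)$. These vectors are affinely independent. So there is a vector $n_b$ for which $\langle n_b,x_b-c_{\mathcal M(b)}\rangle-f_b(\mathcal M)$ does not depend on $\mathcal M$. Replace $x_b$ by $x_b\pm\delta n_b$.

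At $\delta=0$, Lemmas 6 and 13 show that only the matchings are optimal. By continuity, no other partition is optimal for small $\delta$. The centers of the matchings do not move, and all their risks increase by $\delta^2\sum_b\|n_b\|^2$, so they remain tied. The losses at the two new points are
$$1+\delta^2\|n_b\|^2\pm2\delta\langle n_b,x_b-c_{\mathcal M(b)}\rangle,$$
which gives the formula. □

**Lemma 15 (Realization in the Plane).** *The vector $p$ is the selection law of a planar distribution whose optimal partitions have a common profile.*

*Proof.* Renumber the indices so that $I_1,I_2,I_3,I_0$ are consecutive intervals, in this order.

*The graph.* Start with *terminals* $u_i=(i,0)$, $1\le i\le h$, and join consecutive terminals of the same group. Join the first terminal of each nonempty group $I_a$ to the lattice point $b_a$ directly above it. Connect the points $b_a$ by a horizontal lattice path. Now double all coordinates and subdivide each edge at its midpoint. The result is an induced tree $T$ in the grid.

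Place a mirror image of $T$ below it, and join each terminal to its image by a vertical path, a *rung*, with $6N$ interior vertices. This is the induced subgraph $\Gamma$.

The original vertices of $T$ outnumber its midpoints by one. Hence a perfect matching matches exactly one terminal $u_i$ into its rung, and this choice determines the matching. Rung $i$ covers both of its terminals, the other rungs are matched internally, and every other original vertex of $T$ is matched in the direction of $u_i$. The same holds in the mirror image. So there are exactly $h$ perfect matchings $\mathcal M_1,\dots,\mathcal M_h$. In $\mathcal M_i$, the state of $b_a$ is left, down or right according as $i$ lies before, in or after $I_a$.

*The packing.* Give weight one and position $2v$ to every vertex $v$ of the two trees. Rung $i$ has a small parameter $t=t_i\ge0$. Number its vertices $0,\dots,6N+1$, and give the interior ones $N$ repetitions of the weights
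$$1-2t,\quad1+t,\quad1-t,\quad1-t,\quad1,\quad1 .$$
Keep the vertices numbered $0,6,\dots,6N$ at their positions $2v$. Two consecutive fixed vertices are at distance 12. The six edges between them must have total length twice the sum of the reciprocals of the displayed weights, which is at least $72/(6-3t)\ge12$. So these edges can be drawn as two straight pieces of three edges each. As $t\to0$, this drawing tends to the undeformed one. Thus there is a $t_0>0$, independent of $N$, such that Lemma 13 applies whenever all $t_i\in[0,t_0]$.

In each period of rung $i$, the matching $\mathcal M_i$ pairs the weights
$$(1,\ 1-2t),\qquad(1+t,\ 1-t),\qquad(1-t,\ 1),$$
whereas every other matching pairs
$$(1-2t,\ 1+t),\qquad(1-t,\ 1-t),\qquad(1,\ 1).$$
In both cases the cluster weights are $2-2t$, $2-t$ and $2$. All remaining clusters consist of two points of weight one. So the matchings have a common profile.

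*The choice within a group.* The sum of $r_ur_v$ over the first three pairs exceeds its sum over the second three by
$$\Delta(t)=\frac t{(1-2t)(1+t)}+\frac{t^2}{1-t^2}-\frac t{(1-t)^2}=\frac{2t^4}{(1-2t)(1+t)(1-t)^2}.$$
Write $G_i=G_{\mathcal M_i}(Z)$. By Lemma 13, $G_j-G_i$ has mean $N(\Delta(t_j)-\Delta(t_i))$ and variance $O(hN)$.

Fix a nonempty group $I_a$ with $a\neq0$. For $\lambda$ in its simplex, set $t_i=t_0\lambda_i$ and
$$\psi_i(\lambda)=q_a\Pr\Big[G_i=\max_{j\in I_a}G_j\Big].$$
The matchings of the group agree on all other rungs, so the parameters of those rungs play no role. Ties have probability zero by Lemma 7(b). Hence $\psi$ is continuous and its entries sum to $q_a$.

If $\lambda_i=0$, then some $j\in I_a$ has $t_j\ge t_0/h$. Chebyshev's inequality gives $\psi_i(\lambda)=O(1/N)$, uniformly in such $\lambda$. For large $N$, Lemma 12 therefore provides parameters with $\psi_i=p_i$ in every such group. Put $t_i=0$ on $I_0$.

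*The choice of the group.* In cases (ii) and (iii) of Lemma 11, the first coordinate of $\varphi_a$ is a function of the state of $b_2$. In case (iii), the second coordinate is a function of the state of $b_3$. Apply Lemma 14 to these functions; in case (i), split nothing. The linear comparison then selects group $a$ with probability $q_a$.

The matchings of one group remain twins, and they share the clusters that contain the split points. The differences of their gains are therefore unchanged in law and independent of the $\gamma_b$. By Lemma 8, $\pi(\mathcal M_i)=p_i$ for all $i$. □

**Lemma 16 (Realization with Two Clusters).** *For $k=2$, the vector $p$ is the selection law of a distribution whose optimal partitions have a common profile and pairwise distances $\frac12$.*

*Proof.* Write $a(i)$ for the group of $i$, and let $\kappa,\delta>0$ be small. Let $B$ be the positive definite square root of the $h\times h$ matrix $I-\kappa^2\mathbf 1\mathbf 1^T$, with columns $B_i$.

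*The base list.* For $\sigma\in\{\pm1\}^h$ and $\eta\in\{\pm1\}^2$, put
$$\theta=1+\kappa\sum_j\sigma_j,\qquad f_j=\sigma_j(1+\kappa\sigma_j)\langle\varphi_{a(j)},\eta\rangle,\qquad x'=\frac{B\sigma}\theta+\delta B^{-1}f .$$
Give $x'$ the weight $2^{-h-2}\theta$. These weights sum to one, and $\mathbb Ex'=0$.

Let $\mathcal C_i$ be the partition by the value of $\sigma_i$. Its cluster $\{\sigma_i=\tau\}$ has weight $(1+\kappa\tau)/2$ and center $\tau B_i/(1+\kappa\tau)$. So the $\mathcal C_i$ have a common profile. For $i\ne j$ we have $\mathbb E\sigma_i\sigma_j=0$, which gives $d_P(\mathcal C_i,\mathcal C_j)=\frac12$. Using
$$\|B_i\|^2=1-\kappa^2,\qquad\langle B_i,B\sigma\rangle=\sigma_i-\kappa(\theta-1),\qquad\langle B_i,B^{-1}f\rangle=f_i,$$
we find
$$\ell_{\mathcal C_i}(x')=\|x'\|^2+1-\frac2\theta-2\delta\langle\varphi_{a(i)},\eta\rangle.\tag{5}$$
In particular, every $\mathcal C_i$ has risk $\mathbb E\|x'\|^2-1$.

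For any list with mean zero, a partition $\{K,L\}$ has risk $\mathbb E\|x\|^2-\|\mathbb E\chi x\|^2$, where $\chi$ is the indicator of $K$ standardized to mean zero and variance one. Also
$$\|\mathbb E\chi x\|^2=\mu(K)\mu(L)\|c_K-c_L\|^2.\tag{6}$$
At $\kappa=\delta=0$ we have $x'=\sigma$. Bessel's inequality then gives $\|\mathbb E\chi\sigma\|^2\le1$, with equality only if $\chi$ is linear in $\sigma$. A linear function with at least two nonzero coefficients takes at least three values, so equality requires $\chi=\pm\sigma_i$. By continuity, we can fix $\kappa,\delta>0$ so that the optimal partitions of the base list are exactly $\mathcal C_1,\dots,\mathcal C_h$.

*Additional coordinates.* Choose a probability vector $(\lambda_i)_{i\in I_a}$ on each nonempty group with $a\ne0$, and put $\lambda_i=0$ on $I_0$. Let $\sigma^{(j)}$ be the sign vector whose only negative entry is the $j$-th. Replace each base point by $2N$ points of equal weight, indexed by $\zeta\in\{\pm e_1,\dots,\pm e_N\}\subset\mathbb R^N$. They are
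$$x=(x',x'')\in\mathbb R^h\times(\mathbb R^N)^h,\qquad x''_j=\sqrt{\Lambda\lambda_j}\;1[\sigma=\sigma^{(j)}]\;\zeta,$$
where $\Lambda>0$. The centers of the $\mathcal C_i$ have zero new coordinates, so (5) holds with $x$ in place of $x'$.

*Claim:* For fixed $\Lambda$ and all large $N$, the optimal partitions are exactly the $\mathcal C_i$, whatever $\lambda$ is.

*Proof of the Claim:* The $\mathcal C_i$ are tied. Suppose that, for a sequence $N\to\infty$ and some choices of $\lambda$, another partition $\mathcal D_N$ is optimal. Its standardized indicator satisfies $\|\mathbb E\chi x\|^2\ge1$. The points are uniformly bounded, so by (6) its cluster weights are bounded away from zero.

The coordinates of $x''$ are orthogonal in $L^2(\mu)$ and have squared norms at most $\Lambda/N$. Hence $\|\mathbb E\chi x''\|^2\le\Lambda/N$. This has two consequences. The new coordinates of the centers of $\mathcal D_N$ tend to zero. Their base coordinates, used as centers for the base list, have cost at most $\mathbb E\|x'\|^2-1+\Lambda/N$.

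Along a subsequence, the base coordinates therefore converge to the centers of some $\mathcal C_i$. By Lemma 6, every base point strictly prefers its own center in $\mathcal C_i$. Since $x''$ is bounded, for large $N$ every point strictly prefers the corresponding center of $\mathcal D_N$. Lemma 6 now gives $\mathcal D_N=\mathcal C_i$, a contradiction. This proves the claim.

*The selection law.* The vector $\gamma=-\sum_xZ_x\eta(x)$ is standard normal in $\mathbb R^2$. By (5), the linear comparison selects group $a$ with probability $q_a$. Put
$$W_j=\sum_{x:\ \sigma(x)=\sigma^{(j)}}Z_x\,\zeta(x).$$
The $j$-th block of new coordinates adds $2\Lambda\lambda_j\|W_j\|^2/(1+\kappa\sigma^{(j)}_i)$ to the gain of $\mathcal C_i$. Thus, up to a term not depending on $i$,
$$G_{\mathcal C_i}(Z)=G_i^0+\frac{4\kappa\Lambda}{1-\kappa^2}\,\lambda_i\|W_i\|^2 .$$
Here $G^0_i\ge0$ is the gain in the base coordinates, whose law does not depend on $N$, $\Lambda$ or $\lambda$. The vector $W_j$ has $N$ independent centered normal coordinates of variance $\rho/N$, where $\rho=2^{-h}(1+\kappa(h-2))$. So $\|W_j\|^2\to\rho$ in probability.

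Let $i\in I_a$ with $a\neq0$ and $\lambda_i=0$. Some $j\in I_a$ has $\lambda_j\ge1/h$, and so, once the claim applies,
$$\pi(\mathcal C_i)\le\Pr\big[G_i^0\ge2\kappa\Lambda\rho/h\big]+\Pr\big[\|W_j\|^2<\rho/2\big].$$
Choose first $\Lambda$ and then $N$ so large that the claim applies and this bound is below every positive entry of $p$.

The probabilities $\pi(\mathcal C_i)$, $i\in I_a$, sum to $q_a$ and depend only on the parameters of that group. They are continuous in those parameters, because the winner is almost surely unique. Applying Lemma 12 to each group completes the proof. □

*Proof of Theorem 3.* Lemmas 15 and 16 show that statement 1 implies statements 3 and 4, and each of these implies statement 2. If statement 2 holds and $\max_ip_i>\frac12$, then every optimal partition has the least profile. By Theorem 4(a), all are visible. □

*Proof of Proposition 5.* For (a), apply Lemma 16 to a positive vector $(p_1,p_2)$. The instability is $p_1p_2$.

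For (b), take the undeformed packing of a grid with two rows and three columns. It has three perfect matchings, one for each state of the top middle vertex. Split that vertex by Lemma 14, with values $0,1,-1$ for the states left, down and right. By Lemma 8, the first matching is hidden. The other two both contain the left column as a cluster, and the hidden one splits it. □

## 6 Conclusions and Discussion

Whether k-means is stable on a finite support depends only on whether its optimum is unique [2]. Beyond that, the outputs on large samples can give a distorted picture of the optimal set. Two distant optimal clusterings can produce arbitrarily little instability. An optimal clustering can vanish from the outputs, and it can split a cluster on which the outputs agree with probability tending to one. The output frequencies nevertheless carry information: if only two clusterings persist, and with unequal probabilities, then they are the only optimal ones.

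Our classification leaves one case open. We do not know whether a selection law can simultaneously have an entry above $\frac12$, a zero entry, and at least three positive entries. By Lemmas 8 and 9, all optimal partitions in such an example would be twins, and every hidden one would have a strictly larger profile than some visible one. For every other probability vector, Theorems 3 and 4 decide whether it is a selection law.

Our planar construction uses many clusters, and our construction for $k=2$ uses many dimensions. It would be interesting to determine the selection laws when both $k$ and $d$ are fixed, and to determine them on the line.
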